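# On the Minimal Number of Unlabeled Sets for Training Any Classifier to a Given Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be trained from sets of *unlabeled* (U) data whose class priors are known. Lu et al. (2019) proved that the binary risk can be rewritten from two such sets but not from one, and later work uses $K$ sets for $K$ classes. We determine, up to universal constants, what *every* number of sets can achieve. With $2\le m\le K$ optimally chosen sets and a model whose best error is at most $L$, the minimax excess error under the hardest test prior is of order
$$\min\bigl\{1,\ L\bigl[(K/m)^{1/(m-1)}-1\bigr]\bigr\}.$$
With one set, it is exactly the error of the best constant classifier. Hence $\Theta(\epsilon^{-1}\ln(1+\epsilon K))$ sets are necessary and sufficient for excess error $\epsilon$, which for fixed $\epsilon$ is exponentially fewer than $K$. This number is attained by empirical risk minimization with randomized class priors and a non-negative corrected loss. The lower bounds hold for all learners and all sample sizes.

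## 1 Introduction

In learning from only U data, the supervision consists of a few class priors, one for each set of data. The number of sets is therefore a basic measure of how much supervision is used.

Lu et al. (2019) asked how small this number can be if an arbitrary binary classifier is to be trained by *empirical risk minimization* (ERM). They answered in terms of *risk rewrite*, which expresses the risk through the distributions of the U sets. Their Theorem 2 excludes a rewrite from one set, and their Theorem 4 constructs one from two. Tang et al. (2022) extended the construction to $K$ classes when the matrix of class priors has rank $K$.

These results leave two issues open. First, the failure of risk rewrite does not show that other learning methods fail. Second, a rank condition does not say how much is lost with fewer than $K$ sets, which matters when $K$ is large.

We therefore ask for the smallest excess error that *any* learner can guarantee from $m$ sets. Let $L$ bound the best error in the model, and put
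$$\gamma=\gamma(K,m)=(K/m)^{1/(m-1)}-1\qquad(2\le m\le K).$$
The answer (Theorem 7) has two matching halves:

- **Impossibility.** In the minimax sense, one set is worth no more than no data (Theorem 1). With $m\ge2$ sets and balanced test classes, the worst-case excess error is $\Omega(\min\{1,\gamma L\})$, however the training priors are chosen (Theorem 2).
- **Possibility.** For every test prior, there are $m$ sets from which any model can be trained to excess error $O(\gamma L)$, plus a statistical term (Theorems 4–6).

Thus two sets give an approximation factor of order $K$, and $\ln K$ sets give a constant factor. Beyond that point the factor is $1+\Theta(\ln(K/m)/m)$, and it reaches $1$ exactly at $m=K$. The dichotomy of Lu et al. corresponds to $K=2$.

The main idea for the possibility is that ERM does not need an unbiased risk estimator. It suffices that the rewritten risk is an upper bound for *every* classifier and is nearly tight for the *best* one. The best classifier does not depend on the training priors, so random priors can provide this tightness.

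## 2 Problem setting and related work

Let $Y\in[K]=\{1,\dots,K\}$ with $K\ge2$. The test distribution $p$ has unknown class-conditional distributions $p_1,\dots,p_K$ and a known class prior $\pi$ with positive entries.

**Data generation process.** Let $\Theta=(\theta_{jk})$ be an $m\times K$ matrix whose rows are probability vectors. The $j$-th U set is drawn i.i.d. from
$$q_j=\sum\nolimits_k\theta_{jk}p_k .$$
We write $A=\Theta\,\mathrm{diag}(\pi)^{-1}$.

A *design* is a probability distribution for $\Theta$. It may depend on $\pi$ but not on the $p_k$, and it is *fixed* if it is a point mass. A *learner* knows $\pi$, $\Theta$ and the random choices behind $\Theta$. It takes as many samples from each set as it wishes and returns any classifier $\hat g$, possibly at random.

**Performance measures.** The risk is $R(g)=\Pr\{g(X)\ne Y\}$, and $R^*=\inf_{g\in\mathcal G}R(g)$ for a model $\mathcal G$. For $0<L\le1$, define
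$$\mathcal E_\pi(m,L)=\inf_{\text{design}}\ \sup_{\mathcal G}\ \inf_{\text{learner}}\ \sup_{p:\,R^*\le L}\ \bigl(\mathbb E R(\hat g)-R^*\bigr).\tag{1}$$
Here $\mathcal G$ ranges over finite models on arbitrary input spaces. The expectation is over the design, the data and the learner. Sample sizes are unrestricted, so (1) measures only the cost of having few sets. Our finite-sample bounds also cover infinite models. The letters $c,C$ denote positive universal constants.

**Related work.** Quadrianto et al. (2009) used as many sets as classes to train log-linear models. After Lu et al. (2019), the binary theory was extended to non-negative risk corrections (Lu et al., 2020) and to many sets (Scott & Zhang, 2020; Lu et al., 2021). Multi-class methods were given by Tang et al. (2022) and Wei et al. (2024). As far as we know, all distribution-free guarantees in this line require at least $K$ sets.

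The closest quantitative result concerns *label embedding* with fully labeled data. Zhang & Scott (2025) bound the irreducible error of an $m$-dimensional embedding in terms of its coherence, and show that this error vanishes for deterministic labels. Random embeddings have coherence $O(\sqrt{\ln K/m})$, and every embedding with $m\le K/2$ has coherence $\Omega(m^{-1/2})$. Our rate $\ln(K/m)/m$ passes this square-root barrier and has a matching lower bound.

Several of our ingredients are borrowed.

- Hashing combined with coding is standard in sketching (Cormode & Muthukrishnan, 2005; Gilbert et al., 2012), and Medini et al. (2019) hash class labels.
- The set systems are of the type used by Kautz & Singleton (1964). Their role resembles that of the ambiguity degree of Cour et al. (2011).
- Theorem 6 adapts the estimator of Yatracos (1985), and Proposition 8 parallels deterministic sketching (Nelson et al., 2014).
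- The lower bounds use the van Trees argument, geometric superposition as in Do Ba et al. (2010), and a planted intersection as in Bar-Yossef et al. (2004).

Lower bounds for sparse recovery concern recovering a whole vector. They do not directly apply here, because a classifier only has to name one nearly largest coordinate.

## 3 Limits of learning from few sets of U data

We begin with one set. All proofs are in Appendix A.

**Theorem 1.** *For every $K$, $\pi$ and $0<L\le1$, we have $\mathcal E_\pi(1,L)=1-\max_k\pi_k$.*

For $K=2$, Theorem 2 of Lu et al. (2019) rules out corrected losses of a particular form. Theorem 1 rules out every learning method and gives the exact price, even when the model contains an almost perfect classifier.

**Theorem 2.** *Let $\pi$ be uniform, $2\le m\le K$ and $0<L\le1$. Then $\mathcal E_\pi(m,L)\ge c\min\{1,\gamma L\}$.*

At an input $x$, the U sets reveal only $Av$, where $v=(p(x,k))_{k\in[K]}$, and the learner must locate a large coordinate of $v$. We construct three distributions of $v$ that make this hard for every $A$. They cover $m$ comparable to $K$, intermediate $m$, and $m$ below order $\ln K$.

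## 4 Learning from $m$ sets of U data

### 4.1 Possibility of one-sided risk rewrite

**Definition 3.** The risk is *$\epsilon$-rewritable* under a design if there is a $K\times m$ matrix $W$, drawn together with $\Theta$, such that $M=WA$ satisfies
$$M_{kk}=0,\qquad M_{ky}\ge1,\qquad \mathbb E M_{ky}\le1+\epsilon\qquad(k\ne y).$$

The rewritten risk is
$$\widetilde R(g)=\sum\nolimits_j\mathbb E_{q_j}[W_{g(X),j}]=\mathbb E_p[M_{g(X),Y}].$$
It involves only the U distributions, and
$$R(g)\le\widetilde R(g)\ \text{ for all }g\text{ and all draws},\qquad \mathbb E\widetilde R(g)\le(1+\epsilon)R(g)\ \text{ for each fixed }g.\tag{2}$$

**Theorem 4.** *Let $2^{11}\ln(K/m)\le m\le K$. For every $\pi$, there is a design with at most $m$ sets under which the risk is $\epsilon$-rewritable with*
$$\epsilon=2^{12}\,\frac{\ln(K/m)}{m}.$$
*Moreover, $W_{kj}=\rho_j\bar\ell(k,j)$, where $\rho$ is a probability vector and $\bar\ell(k,j)\in\{0,1,2\}$.*

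**Construction.** Given distributions $Q_1,\dots,Q_K$ on $[m]$, put
$$\rho_j=\sum\nolimits_k\pi_kQ_k(j),\qquad \theta_{jk}=\pi_kQ_k(j)/\rho_j,\tag{3}$$
and ignore sets with $\rho_j=0$. For every bounded $\phi$,
$$\sum\nolimits_j\rho_j\,\mathbb E_{q_j}[\phi(X,j)]=\mathbb E_p\Bigl[\sum\nolimits_jQ_Y(j)\phi(X,j)\Bigr].\tag{4}$$

Partition the classes at random into blocks, and give the blocks disjoint groups of indices in $[m]$. Let $I(k)$ be the group of the block containing $k$. Let $Q_k$ be uniform on a subset $S_k\subseteq I(k)$, where the subsets within a block have equal size and any two share at most half their elements. The corrected loss is
$$\bar\ell(k,j)=\begin{cases}0,&j\in S_k,\\ 2,&j\in I(k)\setminus S_k,\\ 1,&j\notin I(k).\end{cases}\tag{5}$$

**Other losses.** For any loss $\ell(z,y)$, let $\ell_{\max}(z)=\max_y\ell(z,y)$ and $d_k(z)=\ell_{\max}(z)-\ell(z,k)\ge0$. Under $j\sim Q_y$, the corrected loss $\ell_{\max}(z)-\sum_kd_k(z)(1-\bar\ell(k,j))$ has mean
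$$\ell(z,y)+\sum\nolimits_{k\ne y}d_k(z)(M_{ky}-1).$$
The rewrite is therefore always an upper bound. If $z$ is a probability vector and $\ell(z,y)=1-z_y$, then $d_k(z)\le z_k$ and all of (2) holds. This includes the sigmoid loss when $K=2$.

**Special cases.** A rewrite for $\Theta$ is also available for any matrix whose row space contains that of $\Theta$, since each $q_j$ is then a linear combination of the new U distributions. At $m=K$ we have $\epsilon=0$, so every matrix of rank $K$ gives an exact rewrite for every loss. This recovers the rewritability proved by Tang et al. (2022) and, for $K=2$, by Lu et al. (2019).

### 4.2 Convergence rate and optimality

Draw $n_j=\lceil n\rho_j\rceil$ points $x_{ji}$ from set $j$, so that at most $n+m$ points are used in total. Let $\hat g$ minimize over $\mathcal G$ the non-negative objective
$$\widehat R(g)=\sum\nolimits_j\frac{\rho_j}{n_j}\sum\nolimits_{i=1}^{n_j}\bar\ell(g(x_{ji}),j).\tag{6}$$
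We take $\mathcal G$ countable to avoid measurability issues. Let $\Gamma$ be the largest number of labelings that $\mathcal G$ induces on $n+m$ points.

**Theorem 5.** *Under the design of Theorem 4,*
$$\mathbb E R(\hat g)\le(1+\epsilon)R^*+2\sqrt{2\ln\Gamma/n}.$$
*If $\mathcal G$ is finite, then also*
$$\mathbb E R(\hat g)\le(1+\epsilon)R^*+2\sqrt{\frac{(1+\epsilon)R^*\ln|\mathcal G|}{n}}+\frac{4\ln|\mathcal G|}{n}.$$

Up to constants, the statistical terms are the usual ones for ERM with $n$ labeled examples.

For smaller $m$, down to two sets, we use a minimum-distance learner.

**Theorem 6.** *For every $\pi$ and $2\le m\le K$, there are a fixed design and a learner that uses at most $n+m$ points and returns $\hat g\in\mathcal G$ with*
$$\mathbb E R(\hat g)\le R^*+8K^{1/(m-1)}\Bigl(R^*+4\sqrt{\ln(2\Gamma)/n}\Bigr).$$

Together these bounds give the main result.

**Theorem 7.** *For all $2\le m\le K$ and $0<L\le1$,*
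$$c\min\{1,\gamma L\}\ \le\ \sup\nolimits_\pi\mathcal E_\pi(m,L)\ \le\ C\min\{1,\gamma L\}.$$
*For $\epsilon>0$ below a universal constant, the least $m$ with $\sup_\pi\mathcal E_\pi(m,1)\le\epsilon$ is $\Theta(\epsilon^{-1}\ln(1+\epsilon K))$.*

Fixed designs also give an exponential saving in $K$, but they cannot reach the optimal rate in $m$. Let $\mathcal E^{\rm fix}_\pi$ be (1) restricted to fixed designs.

**Proposition 8.** *If $t\ge2$ is an integer and $m\ge6t^2\lceil\log_2K\rceil$, then $\mathcal E^{\rm fix}_\pi(m,L)\le L/(t-1)$ for every $\pi$. If $\pi$ is uniform and $m\le K/4$, then $\mathcal E^{\rm fix}_\pi(m,L)\ge L/(12\sqrt m)$.*

## 5 Conclusions

We determined the order of the minimax excess error for every number of U sets, every number of classes and every positive error level. Exact consistency requires $K$ sets, whereas any fixed accuracy requires only order $\ln K$.

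The upper bounds for $m<K$ require choosing the training priors, and the matching lower bound is for the uniform test prior. For fixed designs, Proposition 8 leaves a gap of order $\sqrt{\ln K}$. We have not optimized constants, and we make no claim about the computational cost of minimizing over $\mathcal G$.

## A Proofs

### A.1 Reduction to a single input

For a random vector $v\in[0,\infty)^K$ and a measurable rule $\psi:\mathbb R^m\to[K]$, call $\mathbb E[\|v\|_\infty-v_{\psi(Av)}]$ the *regret*. Giving the rule more information cannot increase the least regret. Giving it randomness independent of $v$ does not change the least regret.

**Lemma 9.** *Let $v$ be bounded, with $\mathbb Ev=\mu\pi$ and $\mathbb E[\|v\|_1-\|v\|_\infty]\le\beta$, where $\mu,\beta>0$. Suppose that every rule has regret at least $r$ for every $A$ that a design can produce. Then the value of this design in (1) is at least $r\min\{1/\mu,L/\beta\}$. In particular, taking $\beta=\mu$, it is at least $Lr/\mu$.*

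*Proof.* Fix $0<w<\min\{1/\mu,L/\beta\}$. Choose $w'>w$ with $w'\mu<1$ and $w\beta+(w'-w)\mu<L$. Let $v^1,\dots,v^N$ be independent copies of $v$, independent of the design.

Take inputs $0,1,\dots,N,z_1,\dots,z_K$, and let $\mathcal G$ consist of all classifiers on them. Define
$$p(i,\cdot)=\frac wNv^i\quad(1\le i\le N),\qquad p(0,\cdot)=w'\mu\pi-\frac wN\sum_iv^i,\qquad p(z_k,\cdot)=(1-w'\mu)\pi_ke_k .$$
These vectors sum to $\pi$. Let $F$ be the event that $p(0,\cdot)\ge0$ and $R^*\le L$. By the law of large numbers, $p(0,\cdot)\to(w'-w)\mu\pi$, and the limit of $R^*$ is at most $w\beta+(w'-w)\mu$. Hence $\Pr(F)\to1$.

We have $q_j(x)=(Ap(x,\cdot))_j$, so all the $q_j$ are determined by $A$ and $Av^1,\dots,Av^N$. Given these quantities, simulate the learner whenever the $q_j$ are probability distributions, and output a constant classifier otherwise.

The prediction at input $i$ then depends only on the design, $Av^i$, and randomness independent of $v^i$. Therefore
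$$T=\frac wN\sum_i\bigl(\|v^i\|_\infty-v^i_{\hat g(i)}\bigr)$$
has mean at least $wr$. It is bounded uniformly in $N$, and $R(\hat g)-R^*\ge T\ge0$ on $F$. Thus the worst-case expected excess error is at least $\mathbb E[T1_F]\ge wr-o(1)$, uniformly over learners. Let $N\to\infty$, and then let $w$ increase to its upper limit. ∎

When $\pi$ is uniform, the condition $\mathbb Ev=\mu\pi$ holds for every exchangeable $v$, with $\mu=\mathbb E\|v\|_1$.

### A.2 Proof of Theorem 1

Predicting a most probable class gives the upper bound.

For the lower bound, $A$ is a row $(a_k)$ with $0\le a_k\le1/\pi_k$ and $A\pi=1$. Fix $0<\lambda<1$. Let $Y\sim\pi$, and independently let $V$ have density proportional to $u^{-2}$ on $[1,e^T]$. Put $v=V(e_Y+\lambda\pi)$. We may take $\mu=(1+\lambda)\mathbb EV$ and $\beta=\lambda\mathbb EV$. The regret is at least $(1-\lambda)\mathbb E[V1\{\psi(Av)\ne Y\}]$.

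Reweight the probability measure by $V/\mathbb EV$. Then $\ln V$ is uniform on $[0,T]$ and independent of $Y$, and
$$\ln(Av)=\ln V+\ln(a_Y+\lambda).$$
The shifts $\ln(a_k+\lambda)$ are bounded uniformly in $A$. So the conditional laws of $\ln(Av)$ given $Y$ are within total variation $O(1/T)$ of a common law, and every rule errs with reweighted probability at least $1-\max_k\pi_k-O(1/T)$.

Applying Lemma 9 and letting $T\to\infty$ gives
$$\mathcal E_\pi(1,L)\ge(1-\lambda)(1-\max\nolimits_k\pi_k)\min\{1/(1+\lambda),\,L/\lambda\}.$$
Let $\lambda\to0$. ∎

### A.3 Proof of Theorem 2

In this subsection $\pi$ is uniform and $\mathcal E=\mathcal E_\pi(m,L)$. Each of the three lemmas constructs an exchangeable $v$ that does not depend on $A$.

**Lemma 10.** *For $m\le K$, we have $\mathcal E\ge L(K-m)/(320K^2)$.*

*Proof.* Let $U=(U_0,\dots,U_K)$ have independent coordinates with density $30u^2(1-u)^2$ on $[0,1]$. Extended by zero, this density is $C^1$ and has Fisher information $120\int_0^1(1-2u)^2du=40$.

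Define $B:\mathbb R^{K+1}\to\mathbb R^K$ by $(Bu)_j=u_0+u_j$. Independently draw a uniform pair of classes $k\ne l$ and a uniform $\tau\in[-1,1]$. Put
$$v=BU+(1+\tau)e_k+e_l,\qquad\text{so that }\mu=K+2 .$$

Reveal $k,l,\tau$, so that observing $Av$ amounts to observing $ABU$. For fixed $k,l$, let $D=U_k-U_l$ and $\hat D=\mathbb E[D\mid ABU]$. Every coordinate other than $k$ is at most $v_l$, and $v_k-v_l=D+\tau$. Since $\mathbb E_\tau(x+\tau)_+=(1+x)^2/4$ for $|x|\le1$, the least regret is
$$\mathbb E(D+\tau)_+-\mathbb E(\hat D+\tau)_+=\tfrac14\mathbb E(D-\hat D)^2 .\tag{7}$$

For $w\in\ker A$, write $\bar w$ for the average of its coordinates. The subspace
$$\mathcal V=\{(\bar w,\ w-\bar w\mathbf 1):w\in\ker A\}\subseteq\ker(AB)$$
has dimension at least $K-m$. Let $P$ be the orthogonal projection onto $\mathcal V$.

For $u\in\mathcal V$, let $s_u$ be the derivative in direction $u$ of the log-density of $U$, evaluated at $U$. Then $\mathbb Es_u^2=40\|u\|_2^2$. As a function of $U$, $\hat D$ is bounded and constant on lines parallel to $u$, so $\mathbb E[\hat Ds_u]=0$. Integration by parts gives $\mathbb E[Ds_u]=-\langle e_k-e_l,u\rangle$. Taking $u=P(e_k-e_l)$ and using Cauchy–Schwarz,
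$$\mathbb E(D-\hat D)^2\ge\|P(e_k-e_l)\|_2^2/40 .\tag{8}$$

Let $\Pi$ be the orthogonal projection onto $\{u:u_0=0,\ \sum_{j\ge1}u_j=0\}$. The average of $(e_k-e_l)(e_k-e_l)^\top$ over pairs is $2\Pi/(K-1)$.

Any $w\in\ker A$ is orthogonal to a row of $\Theta$, which is a probability vector. Hence $|\bar w|\le\|w-\bar w\mathbf 1\|_\infty$. It follows that $\|\Pi u\|_2^2\ge\|u\|_2^2/2$ on $\mathcal V$, and so $\mathrm{tr}(\Pi P)\ge(K-m)/2$.

Averaging (7) and (8) over pairs gives regret at least $(K-m)/(160(K-1))$. Apply Lemma 9 and use $(K-1)(K+2)\le2K^2$. ∎

**Lemma 11.** *For $m\le K$, we have $\mathcal E\ge cL\min\{1,\ln(K/m)/m\}$.*

*Proof.* If $K<40m$, then $\ln(K/m)/m\le(K-m)/m^2\le1600(K-m)/K^2$, and Lemma 10 applies. Otherwise put
$$b=\lfloor K/(20m)\rfloor\ge2,\qquad s=\lceil10m/\log_2b\rceil\le10m .$$

*Step 1: a self-similar vector.* Given disjoint blocks $I_0,\dots,I_{s-1}\subseteq[K]$ of size $b$, draw independent uniform elements $k_{ij}\in I_j$ for $i\ge1$. Set
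$$\xi=\sum_{i\ge1}3\cdot4^{-i}\sum_{j=0}^{s-1}e_{k_{ij}},\qquad \kappa=(k_{1j})_{0\le j<s}.$$
Each block has mass $1$. We claim that the mutual information satisfies
$$I(\kappa;A\xi)\le m\ln4 .\tag{9}$$

Let $G$ be an independent standard Gaussian vector in $\mathbb R^m$. The differential entropy $h(\sigma)$ of $A\xi+\sigma G$ is finite and nondecreasing in $\sigma>0$. Given $\kappa$, the vector $\xi$ is a translate of $\xi'/4$, where $\xi'$ has the law of $\xi$. Hence
$$I(\kappa;A\xi+\sigma G)=h(\sigma)-h(4\sigma)+m\ln4\le m\ln4 .$$
Letting $\sigma\to0$ proves (9), by lower semicontinuity of mutual information. The $k_{1j}$ are independent, so (9) implies $\sum_jI(k_{1j};A\xi)\le m\ln4$.

*Step 2: planting a largest coordinate.* Draw a uniformly random tuple $\mathcal I$ of $2s-1$ disjoint blocks of size $b$, named $I_0,I_1,\dots,I_{s-1},I_1',\dots,I_{s-1}'$. They fit because $2sb\le K$.

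Build $\xi$ on $(I_0,I_1,\dots,I_{s-1})$ and $\xi'$ on $(I_0,I'_1,\dots,I'_{s-1})$ as in Step 1. Use independent choices, except that $k_{10}=k'_{10}=:Y$. Put $v=\xi+\xi'$. Then $\mu=2s$, $v_Y\ge3/2$, and all other coordinates are at most $1$.

The blocks of $\xi$ are exchangeable, so Step 1 gives $I(Y;A\xi\mid\mathcal I)\le(m\ln4)/s$. The same holds for $\xi'$. The two vectors are independent given $(Y,\mathcal I)$, so
$$I(Y;Av\mid\mathcal I)\le(2m\ln4)/s\le0.4\ln b .$$
Thus $H(Y\mid Av,\mathcal I)\ge0.6\ln b$.

If some rule identified $Y$ with error at most $0.1$, Fano's inequality would bound this entropy by $0.33+0.1\ln b<0.6\ln b$. Every rule therefore has regret at least $1/20$, and Lemma 9 gives $\mathcal E\ge L/(40s)$. Since $\ln b\ge c\ln(K/m)$, the claim follows. ∎

**Lemma 12.** *There is a universal $C_1\ge1$ such that, if $2\le m\le K$ and $\lambda:=C_1K^{-1/(m-1)}\le1/200$, then*
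$$\mathcal E\ge\tfrac14\min\{2/5,\ L/(100\lambda)\}.$$

*Proof.* We use standard facts about the positive $1/2$-stable variable $S=G^{-2}$, where $G$ is standard normal.

- Its tail satisfies $\Pr\{S>x\}\le x^{-1/2}$, and $|\mathbb Ee^{itS}|=e^{-\sqrt{|t|}}$.
- For independent copies and $c_i\ge0$, the sum $\sum_ic_iS_i$ has the law of $(\sum_i\sqrt{c_i})^2S$.
- It is distributed as the sum of the points of a Poisson process on $(0,\infty)$ with intensity $\nu(du)=u^{-3/2}du/(\sqrt2\,\Gamma(1/2))$, where $\Gamma(\cdot)$ is the gamma function.

Let $\xi=K^{-2}(S_1,\dots,S_K)$. Equivalently, $\xi=\sum_iu_ie_{k_i}$, where the $u_i$ form this Poisson process and the marks $k_i$ are independent and uniform on $[K]$.

Independently, let $Y$ be uniform on $[K]$, and let $J$ have the normalized restriction of $\nu$ to $[1,2]$ as its law. The density of $J$ is at most $2$. Write $a_k$ for the columns of $A$, and put
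$$N=A\xi,\qquad Z=Ja_Y+\lambda N .$$
We shall show that every rule satisfies
$$\Pr\{\psi(Z)=Y\}\le0.4 .\tag{10}$$

This suffices. Take $v=(Je_Y+\lambda\xi)1\{\|\xi\|_1\le100\}$. The indicator equals one with probability at least $0.9$. In that case $Av=Z$, $v_Y\ge1$, and the other coordinates sum to at most $100\lambda\le1/2$. Lemma 9 then applies with $r=1/4$, $\mu\le5/2$ and $\beta=100\lambda$.

*Step 1: coordinates.* We prove (10) for every real $m\times K$ matrix. Enlarging the row space only helps the rule, so assume rank $m$. The function
$$F(t)=\Bigl(\frac1K\sum\nolimits_k|\langle t,a_k\rangle|^{1/2}\Bigr)^2$$
is continuous, absolutely homogeneous of degree one, and positive for $t\ne0$.

Choose $t_1,\dots,t_m$ in the compact set $\{F\le1\}$ maximizing $|\det(t_1,\dots,t_m)|$. After an invertible linear change of the observation, we may assume $t_j=e_j$. Replacing $e_j$ by $t/F(t)$ in the determinant shows that $F(t)\ge\|t\|_\infty$.

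The characteristic function of $N$ has modulus $e^{-\sqrt{F(t)}}$. The integral of $e^{-\sqrt{\|t\|_\infty}}$ over $\mathbb R^m$ is $2^m(2m)!$. By Fourier inversion, $N$ has a density $f\le(2m)!\le(2m)^{2m}$.

Also, $|N_j|$ is stochastically dominated by $F(e_j)S\le S$. With $H=100m^2$, a union bound gives $\Pr\{\|N\|_\infty>H\}\le0.1$.

*Step 2: $Z$ lies in a small set.* Choose $\tau>0$ with
$$\Pr\{f(N)<\tau\}\le1/60\le\Pr\{f(N)\le\tau\}.$$
The set $T_1=(1+\sqrt\lambda)^2\{f\ge\tau\}$ has volume at most $4^m/\tau$. If $N'$ is an independent copy of $N$, stability gives $\Pr\{N'+\lambda N\notin T_1\}\le1/60$.

Since $\nu([1,2])=0.233\ldots$, the Poisson process behind $N'$ has exactly one point in $[1,2]$ with probability greater than $1/6$. Given this event, $N'+\lambda N$ has the law of $Z+N''$, where $N''$ is independent of $Z$ and collects the points outside $[1,2]$.

Hence $\Pr\{Z+N''\notin T_1\}\le0.1$. Fixing a suitable value of $N''$ gives a translate $T$ of $T_1$ with
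$$\mathrm{vol}(T)\le4^m/\tau,\qquad\Pr\{Z\notin T\}\le0.1 .\tag{11}$$

*Step 3: $Z$ is diffuse given $Y$.* By stability, realize $N$ as $140^{-2}\sum_{i=1}^{140}N^{(i)}$, with independent copies $N^{(i)}$ that are independent of $(J,Y)$. Let $E$ be the event that $\|N\|_\infty\le H$ and $f(N^{(i)})\le\tau$ for some $i$. Since $(59/60)^{140}<0.1$, we have $\Pr(E)\ge0.8$.

Restricted to $\{f(N^{(i)})\le\tau\}$, the law of $140^{-2}N^{(i)}$ has density at most $140^{2m}\tau$. Convolution with the other summands preserves this bound. Hence the law of $N$ restricted to $E$ has a density supported on $\{\|z\|_\infty\le H\}$ and bounded by
$$\Lambda=\min\{140^{2m+1}\tau,\ (2m)^{2m}\}.$$

Given $Y=k$, the law of $Z$ restricted to $E$ thus has density at most $\Lambda\lambda^{-m}\alpha_k(z)$, where
$$\alpha_k(z)=\Pr\{\|z-Ja_k\|_\infty\le\lambda H\}.$$
If $a_k\ne0$, the admissible values of $J$ lie in an interval of length at most $2\lambda H/\|a_k\|_\infty$. So in all cases $\alpha_k(z)\|a_k\|_\infty\le4\lambda H$. Moreover, $\alpha_k(z)=0$ unless $\|z\|_\infty\le2\|a_k\|_\infty+\lambda H$. Together these give, for every $k$,
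$$\alpha_k(z)\le9\lambda H/\|z\|_\infty .$$

*Step 4: comparing volumes.* Let $\delta=(2m)^{-4}$. Since $m\ge2$, we have $\delta^{m-1}\le(2m)^{-2m}$ and
$$\int_T\frac{dz}{\|z\|_\infty}\le\frac{\mathrm{vol}(T)}\delta+\int_{\|z\|_\infty\le\delta}\frac{dz}{\|z\|_\infty}\le\frac{4^m}{\tau\delta}+2^{m+1}\delta^{m-1}.$$
Use the first bound in $\Lambda$ for the first term and the second bound for the second term. This gives
$$\Pr\{\psi(Z)=Y,\ E,\ Z\in T\}\le\frac{900m^2}{K\lambda^{m-1}}\Bigl(140^{2m+1}4^m(2m)^4+2^{m+1}\Bigr).$$
As $K\lambda^{m-1}=C_1^{m-1}$, a sufficiently large universal $C_1$ makes the right side at most $0.1$ for all $m\ge2$. Adding $\Pr(E^c)\le0.2$ and (11) proves (10). ∎

*Proof of Theorem 2.* If $K^{1/(m-1)}\ge200C_1$, use Lemma 12 and $\gamma\le K^{1/(m-1)}$. Otherwise $u=\ln(K/m)/(m-1)$ is at most $\ln(200C_1)$, so
$$\gamma=e^u-1\le C\min\{1,\ln(K/m)/m\},$$
and Lemma 11 applies. ∎

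### A.4 Proof of Theorem 4

**Lemma 13.** *For integers $t,b\ge2$, a ground set of size $6t^2\lceil\log_2b\rceil$ has $b$ nonempty subsets of equal size, any two of which share at most a fraction $1/t$ of their elements.*

*Proof.* Let $a=\lceil\log_2b\rceil$, and consider words of length $ta$ over $6t$ letters. A uniform word agrees with a given word in at least $a$ positions with probability at most $\binom{ta}a(6t)^{-a}\le(e/6)^a<1/b$. We can therefore choose $b$ words greedily so that any two agree in fewer than $a$ positions. Identify each word with its set of (position, letter) pairs. ∎

With (3) and (5), we have $M_{ky}=\sum_jQ_y(j)\bar\ell(k,j)$. This equals $0$ if $k=y$, equals $1$ if $k$ and $y$ lie in different blocks, and lies in $[1,2]$ otherwise. It remains to bound the number of sets and the probability that two given classes share a block. In both cases below, the classes are assigned to blocks by a uniformly random permutation. Put $u=\ln(K/m)$.

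*Case $m\ge4K/5$.* Form $K-m$ blocks of five classes, and leave the other classes as singletons. A block of five uses five distinct two-element subsets of a group of four indices. A singleton uses one index. This gives exactly $m$ sets. Since $u\ge1-m/K$, two given classes share a block with probability
$$\frac{20(K-m)}{K(K-1)}\le\frac{40u}m .$$

*Case $m<4K/5$.* Here $u>\ln(5/4)$. Let $B=\lfloor m/(2^{11}u)\rfloor$. The hypothesis gives $B\ge1$, and hence $B\ge m/(2^{12}u)$.

Form $B$ blocks of size at most $b=\lceil K/B\rceil\ge2$, and apply Lemma 13 with $t=2$ to each. Since $K/B\le2^{12}ue^u\le2^{12}e^{2u}$,
$$\lceil\log_2b\rceil\le13+3u\le62u .$$
The number of sets is at most $24B\cdot62u\le m$. Two given classes share a block with probability at most $(b-1)/(K-1)\le1/B\le2^{12}u/m$. ∎

### A.5 Proof of Theorem 5

Let $g^*$ attain $R^*$. If there is no minimizer, use a minimizing sequence, here and in A.6. The classifier $g^*$ does not depend on the design, so (2) gives
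$$\mathbb E\widehat R(\hat g)\le\mathbb E\widehat R(g^*)\le a:=(1+\epsilon)R^*,\qquad \mathbb ER(\hat g)\le x:=\mathbb E\widetilde R(\hat g).$$

Condition on the design. The squared weights in (6) sum to $\sum_j\rho_j^2/n_j\le1/n$, and $|\bar\ell-1|\le1$. Symmetrization and Massart's finite-class lemma give
$$\mathbb E\sup\nolimits_g\bigl(\widetilde R(g)-\widehat R(g)\bigr)\le2\sqrt{2\ln\Gamma/n}.$$
This proves the first bound.

For the second bound, $\widehat R(g)$ is conditionally a sum of independent variables in $[0,2/n]$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ yields, for every $s>0$,
$$\mathbb E\exp\bigl(sn[(1-s)\widetilde R(g)-\widehat R(g)]\bigr)\le1 .$$
Sum over $g$ and apply Jensen's inequality. With $d=\ln|\mathcal G|/n$, we obtain $x\le a+sx+d/s$. Optimizing over $s$ gives $x\le a+2\sqrt{xd}$, and therefore $x\le a+2\sqrt{ad}+4d$. ∎

### A.6 Proof of Theorem 6

Let $\Sigma$ be the simplex of distributions on $[m]$, let $d=m-1$, and let $\Delta=\frac14K^{-1/d}$. A total-variation ball of radius $\Delta$ is contained in a translate of $\Delta(\Sigma-\Sigma)$.

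The Rogers–Shephard (1957) inequality states that $\mathrm{vol}(\Sigma-\Sigma)\le\binom{2d}d\mathrm{vol}(\Sigma)$ for a $d$-dimensional convex body. So each ball has volume less than $\mathrm{vol}(\Sigma)/K$. We can thus choose $Q_1,\dots,Q_K\in\Sigma$ greedily with pairwise distances at least $\Delta$. Use the design (3) and sample sizes $n_j=\lceil n\rho_j\rceil$.

Let $S_{kl}=\{j:Q_k(j)>Q_l(j)\}$. For $g,g'\in\mathcal G$, write $S(x)=S_{g(x)g'(x)}$ and define
$$D(g,g')=\mathbb E_p\bigl[Q_{g(X)}(S(X))-Q_Y(S(X))\bigr].$$
The integrand is at most $1\{g(X)\ne Y\}$. Adding and subtracting $Q_{g'(X)}(S(X))$ gives a lower bound, so that
$$\Delta\Pr\{g(X)\ne g'(X)\}-R(g')\le D(g,g')\le R(g).\tag{12}$$

Apply (4) with $\phi(x,j)=Q_{g(x)}(S(x))-1\{j\in S(x)\}\in[-1,1]$. This gives an unbiased estimator $\widehat D$ with the weights of (6). Let $\zeta=\sup_{g,g'}|\widehat D-D|$. There are at most $\Gamma^2$ pairs of labelings, so as in A.5,
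$$\mathbb E\zeta\le2\sqrt{2\ln(2\Gamma^2)/n}\le4\sqrt{\ln(2\Gamma)/n}.$$

Let $\hat g$ minimize $\max_{g'}\widehat D(g,g')$ over $g\in\mathcal G$. By (12),
$$\Delta\Pr\{\hat g(X)\ne g^*(X)\}-R^*\le D(\hat g,g^*)\le\max\nolimits_{g'}\widehat D(g^*,g')+\zeta\le R^*+2\zeta .$$
Hence $R(\hat g)\le R^*+2(R^*+\zeta)/\Delta$. Take expectations. ∎

### A.7 Proof of Theorem 7

The lower bound is Theorem 2, and $\mathcal E_\pi\le1$ always holds. For a finite model, the statistical terms in Theorems 5 and 6 vanish as $n\to\infty$, uniformly in $p$. Note that $\gamma\ge\ln(K/m)/m$.

If $m\ge2^{11}\ln(K/m)$, Theorem 5 gives $\mathcal E_\pi\le2^{12}\gamma L$. Otherwise $\gamma>2^{-11}$. Since $m^{1/(m-1)}\le2$, Theorem 6 then gives $\mathcal E_\pi\le16(1+\gamma)L\le C\gamma L$.

Together with Theorem 1, this shows that $\sup_\pi\mathcal E_\pi(m,1)$ has order $\min\{1,\ln(K/m)/m\}$ for all $1\le m\le K$.

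The inequality $\ln(K/m)/m\le\epsilon$ is equivalent to $m\ge w/\epsilon$, where $we^w=\epsilon K$. This solution satisfies
$$\tfrac12\ln(1+\epsilon K)\le w\le\ln(1+\epsilon K).$$
For $\epsilon\le1$, the quantity $\epsilon^{-1}\ln(1+\epsilon K)$ is at least $1$. Its order is therefore unchanged by rounding, and it is also unchanged by multiplying $\epsilon$ by a constant. This proves the last assertion. ∎

### A.8 Proof of Proposition 8

For the upper bound, put all classes in one block, apply Lemma 13 with $b=K$, and replace the value $2$ in (5) by $t/(t-1)$. Then $1\le M_{ky}\le t/(t-1)$ for all $k\ne y$. The proof of Theorem 5 applies with $\epsilon=1/(t-1)$.

For the lower bound, fix $A$ and any $2m$ classes. The vectors of $\ker A$ supported on these classes form a space of dimension at least $m$. Its orthogonal projection $P$ therefore has some $P_{kk}\ge1/2$. We have $\|Pe_k\|_1\le\sqrt{2mP_{kk}}$ and $\|Pe_k\|_\infty\ge P_{kk}$. Rescaling gives $w\in\ker A$ with $\|w\|_\infty=1$ and $\|w\|_1\le2\sqrt m$.

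Take one further class $l$. Let $v^\pm=w_\pm+e_l/2$, where $w_+$ and $w_-$ are the positive and negative parts of $w$. Then
$$Av^+=Av^-,\qquad\|v^+\|_\infty+\|v^-\|_\infty\ge3/2,\qquad\|v^++v^-\|_\infty\le1 .$$
So the equal mixture of $v^+$ and $v^-$ forces regret at least $1/4$. Its mean $\bar v$ has mass at most $\frac32\sqrt m$.

Start from the vector $\pi$. While more than $2m$ coordinates are positive, construct such a pair on positive coordinates, and subtract the largest multiple of $\bar v$ that keeps the vector non-negative. Each step sets a new coordinate to zero. Since $2m\le K/2$, the process removes mass at least $1/2$. Thus
$$\pi=\sum\nolimits_i\alpha_i\bar v_i+\sum\nolimits_k\alpha'_ke_k,\qquad\alpha_i,\alpha'_k\ge0,\qquad\sum\nolimits_i\alpha_i\ge\frac1{3\sqrt m}.$$

Let $v$ be the mixture of these pairs and unit vectors, with probabilities proportional to the coefficients. Even if the mixture component is revealed, $r/\mu\ge\frac14\sum_i\alpha_i\ge1/(12\sqrt m)$. Lemma 9 completes the proof. ∎
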